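# How Many Cumulant Matrices Does Independent Component Analysis Need?

Claude

*Autonomous unpublished manuscript*

**Abstract.** An unmixing matrix for $p$ independent components can be estimated by jointly diagonalizing either all cumulant matrices or a few linear combinations of them. This paper determines the best accuracy that $m$ such combinations can give. For identically distributed components and $m=o(p)$, the smallest mean asymptotic variance is equivalent, as $p\to\infty$, to an explicit constant of the component distribution times
$$\frac{p^2}{4},\qquad \frac{2p\log p}{9},\qquad \frac{4p}{9(m-2)},\qquad \frac{(m-2)p}{2m(m-3)}$$
for $m=1$, $m=2$, $3\le m\le6$ and $m\ge6$, respectively. Cumulants up to any fixed order are allowed. For $2\le m=o(\sqrt p)$, no other smooth use of the same matrices does better, even if the distribution is known. The optimal combinations rely on a preliminary estimate. For third and fourth cumulants we also find the optimum without one, and show that skewness then gains a factor of order $p$.

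## 1. Introduction

In independent component analysis (ICA) one observes a random sample from $x=\mu+\Omega z$, where $z\in\mathbb R^p$ has independent components, and estimates $\Omega^{-1}$. Many classical estimates standardize the data and then rotate them so that certain cumulant matrices become nearly diagonal. They differ greatly in how many matrices they use. *FOBI* (Cardoso, 1989) uses one, and *JADE* (Cardoso and Souloumiac, 1993) starts from all $p^2$ fourth cumulant matrices. After a preliminary estimate, $p$ matrices reproduce the limiting distribution of JADE (Miettinen et al., 2013; Virta et al., 2021).

Virta, Nordhausen and Oja (2015) introduced an estimate based on a preliminary transformation and two *compound cumulant matrices*, one a sum of third and the other a sum of fourth cumulant matrices. It came last in their comparisons, partly because it cannot separate components with equal skewness and kurtosis. That defect disappears if the sums are given unequal coefficients. We therefore ask how accurate a compound estimate can be when its $m$ matrices are chosen as well as possible.

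The closest earlier result is due to Kuleshov, Chaganty and Liang (2015). They diagonalize $m$ Gaussian contractions of a perturbed third order tensor, with $m$ growing at least logarithmically in $p$. Their error bound contains the factor $\sqrt{p/m}$ and a logarithm, and is an upper bound for these particular contractions. Sheehan and Davies (2021) compress the fourth cumulant tensor by random sketching and measure the loss of efficiency numerically.

It is well known that inverse squared eigenvalue gaps govern joint diagonalization (Cardoso, 1994). Bi et al. (2026) use sums of this kind to study the passage from quadratic to linear sample complexity in ICA with several environments. There the eigenvalues are variances given by the model. In our problem both the eigenvalues and the sampling noise depend on the chosen combinations.

To our knowledge, this paper gives the first lower bounds valid for every choice of the combinations, together with choices that attain them, constants included. We reduce the problem to the minimization of an inverse-square energy of $p$ points in $\mathbb R^m$, about which much is known. For $m=1$ the minimizers are the zeros of a Hermite polynomial (Calogero, 1977). The logarithm in dimension two is familiar from Kuijlaars and Saff (1998). For $m\ge3$ the continuous minimizers were found by Caffarelli and Vázquez (2011), Carrillo and Shu (2023) and Frank and Matzke (2023). We include proofs of the energy estimates that we need.

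Sections 2 and 3 fix the notation and the model. Section 4 defines the estimates and states the results, and Section 5 applies them to existing methods. Section 6 discusses what remains open. All proofs are in the Appendix.

## 2. Notation

Fix an integer $r\ge3$, the highest cumulant order in use. The joint use of third and fourth cumulants is the case $r=4$. The $i$th cumulant of $z_k$ is $\kappa_{ik}$, and we write $\gamma_k=\kappa_{3k}$ and $\kappa_k=\kappa_{4k}$. For random variables, $\langle\cdot,\cdot\rangle$ and $\|\cdot\|$ refer to $L^2$. The Euclidean norm is $|\cdot|$, the Frobenius norm is $\|\cdot\|_F$, and $\operatorname{ave}$ denotes the average over the $p(p-1)$ pairs $k\neq l$.

The Appell polynomials of $z_k$ are defined by the formal identity
$$\frac{e^{tz_k}}{E e^{tz_k}}=\sum_{i\ge0}A_i(z_k)\frac{t^i}{i!}.$$
They have mean zero for $i\ge1$. For a standardized variable, $A_1=z_k$, $A_2=z_k^2-1$ and $A_3=z_k^3-3z_k-\gamma_k$. For a multi-index $\nu$, put $A_\nu=\prod_kA_{\nu_k}(z_k)$.

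Let $\mathcal F$ be the space of polynomials $f(\xi)=\sum_\nu c_\nu\xi^\nu$ on $\mathbb R^p$ with $f(0)=0$ and degree at most $r-2$. With $e_k$ the standard basis vectors, define for $k\ne l$
$$\lambda_k(f)=\sum_{i=1}^{r-2}c_{ie_k}\kappa_{i+2,k},\qquad A(f)=\sum_\nu c_\nu A_\nu,$$
$$N_{kl}(f)=\sum_\nu c_\nu A_{\nu+e_k+e_l}-\frac{\lambda_k(f)+\lambda_l(f)}2\,z_kz_l .$$

## 3. Independent component model

The observations are independent copies of $x=\mu+\Omega z$, where $\Omega$ is nonsingular. Since different dimensions will be compared, the assumptions involve a constant $K$ that does not depend on $p$.

**Assumption 1.** The components of $z$ are independent, with mean zero, variance one and $Ez_k^{2r}\le K$. The covariance matrix of $(z_k,\dots,z_k^{r-1})$ has all eigenvalues at least $1/K$.

**Assumption 2.** For every $k$, $\sum_{i=3}^r\kappa_{ik}^2\ge1/K$.

For identically distributed components, these assumptions only require $2r$ moments, at least $r$ support points, and a nonzero cumulant of order between $3$ and $r$. We write $\lesssim$, $\gtrsim$ and $\asymp$ for comparisons whose constants depend only on $r$ and $K$.

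The distribution of $z_k$ will enter the main results through the single number
$$\rho_k=\min\{\|A(g)\|^2:\ g\in\mathcal F\text{ depends only on }\xi_k,\ \lambda_k(g)=1\}.\tag{1}$$
Let $g_k$ be the minimizer, and put $\rho_k=\infty$ if the set is empty. Assumption 1 gives $\rho_k\gtrsim1$, and Assumption 2 adds $\rho_k\lesssim 1$. The minimum and the mean of $\rho_1,\dots,\rho_p$ are denoted by $\rho_{\min}$ and $\bar\rho$. We exclude the case $\rho_{\min}=\infty$, in which all the matrices below vanish.

## 4. Compound cumulant matrices

### 4.1. Designs and their limiting distributions

For $f\in\mathcal F$, let $C(f;x)$ be the symmetric matrix with entries
$$C(f;x)_{kl}=\sum_\nu c_\nu\operatorname{cum}_{\nu+e_k+e_l}(x),$$
where $\operatorname{cum}_\nu$ is the joint cumulant with multi-index $\nu$. The monomials $\xi_i$ and $\xi_i\xi_j$ give the usual third and fourth cumulant matrices $C^{3i}$ and $C^{4ij}$. Independence and multilinearity give, for orthogonal $U$,
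$$C(f;z)=\operatorname{diag}(\lambda_1(f),\dots,\lambda_p(f)),\qquad C(f;Ux)=U\,C(f\circ U;x)\,U^T.\tag{2}$$

**Definition 1.** A *design* of size $m$ is a list $f_1,\dots,f_m\in\mathcal F$. Let $\hat S$ be the sample covariance matrix and let $\hat V$ satisfy $\hat V\hat S\hat V^T=I_p$. Let $\hat M_s$ be $C(f_s;\cdot)$ evaluated at the empirical distribution of $\hat Vx_1,\dots,\hat Vx_n$. The *compound cumulant estimate* is $\hat W=\hat U\hat V$, where the orthogonal matrix $\hat U$ maximizes
$$\sum_{s=1}^m\|\operatorname{diag}(U\hat M_sU^T)\|_F^2 .$$

FOBI is the design $f_1=\sum\xi_i^2$. The estimate of Virta et al. (2015) is the design $f_1=\sqrt\alpha\sum\xi_i$, $f_2=\sqrt{1-\alpha}\sum\xi_i^2$.

As in that paper, we first let $\hat V$ be an affine equivariant, root-$n$ consistent preliminary estimate. It is then enough to treat $\mu=0$, $\Omega=I_p$ and $\sqrt n(\hat V-I_p)=O_P(1)$. Write
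$$\boldsymbol\lambda_k=(\lambda_k(f_1),\dots,\lambda_k(f_m))^T,\qquad \delta_{kl}=\boldsymbol\lambda_k-\boldsymbol\lambda_l,$$
and let $\mathbb P_n$ denote the sample mean. The next result extends the expansion of Virta et al. (2015) to all designs.

**Theorem 1.** *Let Assumption 1 hold and let $\boldsymbol\lambda_1,\dots,\boldsymbol\lambda_p$ be distinct. There is a sequence of solutions with $\hat W\to_PI_p$ such that, for $k\neq l$,*
$$\hat w_{kl}=\mathbb P_n\Big[N_{kl}(f_{kl})-\tfrac12z_kz_l\Big]+o_P(n^{-1/2}),\qquad f_{kl}=\sum_{s=1}^m\frac{(\delta_{kl})_s}{|\delta_{kl}|^2}f_s .$$
*The expansion is unchanged if the coefficients of the design are replaced by consistent estimates.*

We measure accuracy by the mean of the off-diagonal asymptotic variances. Since $f_{lk}=-f_{kl}$, it equals
$$\mathrm{MV}=\operatorname{ave}\,ASV(\hat w_{kl})=\tfrac14+\operatorname{ave}\|N_{kl}(f_{kl})\|^2.\tag{3}$$
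If two of the $\boldsymbol\lambda_k$ coincide, the criterion does not identify the components, and we set $\mathrm{MV}=\infty$. Throughout, $n\to\infty$ is taken before $p\to\infty$.

### 4.2. Using a preliminary estimate

Define
$$e(m,p)=\begin{cases}p^2/4,&m=1,\\[2pt] \dfrac{2p\log p}9,&m=2,\\[6pt] \dfrac{4p}{9(m-2)},&3\le m\le6,\\[8pt] \dfrac{(m-2)p}{2m(m-3)},&m\ge6.\end{cases}$$

**Theorem 2.** *Let Assumption 1 hold. In (i) and (ii), let $p\to\infty$ with $m=o(p)$.*

*(i) Uniformly over all designs of size $m$, $\mathrm{MV}\ge(1-o(1))\,\rho_{\min}\,e(m,p)$.*

*(ii) Under Assumption 2, some design of size $m$ has $\mathrm{MV}\le(1+o(1))\,\bar\rho\,e(m,p)$.*

*(iii) For all $m$ and $p\ge2$, every design has $\mathrm{MV}\gtrsim p/m$. Under Assumption 2, some design of size $p$ has $\mathrm{MV}\lesssim1$.*

For identically distributed components the first two bounds meet:
$$\inf_{f_1,\dots,f_m}\mathrm{MV}\sim\rho\,e(m,p).$$

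The optimal designs have the form $f_s=\sum_ky_{ks}g_k$, with points $y_1,\dots,y_p\in\mathbb R^m$. For $m=1$ these are the zeros of the $p$th Hermite polynomial. For $m\ge2$ they follow the law $\mu_m$ of the first $m$ coordinates of a uniform point on the unit sphere of $\mathbb R^d$, where
$$d=\max(m,6).$$

The loss in Theorem 2 could conceivably be a fault of least squares diagonalization. One might weight the entries (Tichavský and Yeredor, 2009), drop orthogonality, use the correlations between entries, or compare the diagonals with known cumulants. The following definition allows all of these.

**Definition 2.** A *rule* for a design is a map $\Phi$ from $m$-tuples of symmetric matrices to $p\times p$ matrices that is differentiable at $(C(f_s;z))_{s\le m}$ and satisfies
$$\Phi\big(C(f_1;Uz),\dots,C(f_m;Uz)\big)=U^T$$
for all orthogonal $U$ near $I_p$. It may depend on the distribution of $z$. Its estimate is $\hat W=\Phi(\hat M_1,\dots,\hat M_m)\hat V$.

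**Theorem 3.** *Let Assumption 1 hold, and let $p\to\infty$ with $2\le m=o(\sqrt p)$. Uniformly over all designs of size $m$ and all rules,*
$$\operatorname{ave}ASV(\hat w_{kl})\ge(1-o(1))\,\rho_{\min}\,e(m,p).$$

The highest cumulant order thus affects only $\rho_k$, which we now evaluate.

**Lemma 1.** *Let Assumptions 1 and 2 hold.*

*(i) If $r=3$, then $1/\rho_k=\gamma_k^2$.*

*(ii) If $r=4$, then*
$$\frac1{\rho_k}=\gamma_k^2+\frac{(\kappa_k-\gamma_k^2)^2}{\kappa_k+2-\gamma_k^2},$$
*and $C(g_k;\cdot)$ is proportional to $2\gamma_kC^{3k}+(\kappa_k-\gamma_k^2)C^{4kk}$.*

*(iii) Suppose that $z_k$ has infinite support and a moment generating function near zero. Then $\rho_k$ is the same for all $r\ge4$ if and only if $z_k$ generates a natural exponential family with quadratic variance function.*

The families in (iii) were classified by Morris (1982). They include the gamma and Poisson distributions, for which third and fourth cumulants already give the best constant.

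### 4.3. Using no preliminary estimate

Now let $\hat V=\hat S^{-1/2}$, so that the design must be chosen without knowledge of the rotation. If $\Omega$ is orthogonal, (2) shows that $\hat W\Omega$ obeys Theorem 1 with the design $f_s\circ\Omega$. Let $\overline{\mathrm{MV}}$ be the mean of the resulting $\mathrm{MV}$ when $\Omega$ is uniform on the orthogonal group.

**Theorem 4.** *Let $r=4$ and $p\ge4$. Let all components have one fixed distribution that satisfies Assumptions 1 and 2, and put $\sigma_p=\max(\gamma^2,\kappa^2/p)$.*

*(i) Every design has $\overline{\mathrm{MV}}\gtrsim p/(m\sigma_p)$. If $m\le2$, then $\overline{\mathrm{MV}}=\infty$.*

*(ii) If $p\to\infty$ and $3\le m=o(p)$, then*
$$\inf_{f_1,\dots,f_m}\overline{\mathrm{MV}}\sim\frac p{2(m-2)\sigma_p}.$$

*(iii) If $\gamma\ne0$ and $m\ge3$, linear forms $f_s$ with independent standard normal coefficients give exactly*
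$$E(\mathrm{MV})=\frac{m-1}{m-2}\cdot\frac{2\kappa+4-\gamma^2}{4\gamma^2}+\frac{p-2}{2(m-2)\gamma^2}.$$

The fraction $(2\kappa+4-\gamma^2)/(4\gamma^2)$ in (iii) is the variance obtained from all third cumulant matrices (Virta et al., 2015).

## 5. Comparison of the estimates

Under Assumption 1, FOBI has $\mathrm{MV}\gtrsim p^2$. The compound estimate of Virta et al. (2015) has $\mathrm{MV}\gtrsim p\log p$ for every weight $\alpha$. Both bounds hold however favourably the skewnesses and kurtoses are placed. A third, well chosen matrix removes the logarithm, but a bounded variance requires of the order of $p$ matrices.

The value of the preliminary estimate depends on skewness. For identically distributed skew components, third cumulants alone and $3\le m=o(p)$, it improves on Gaussian coefficients only by the asymptotic factor
$$\frac{p/(2(m-2))}{e(m,p)}=\frac{d(d-3)}{(d-2)^2}\le\frac98 .$$
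If $\gamma=0$ and $r=4$, the improvement is of order $p$. Without a preliminary estimate, a bounded $\overline{\mathrm{MV}}$ then requires of the order of $p^2$ matrices, as many as in JADE. Table 1 shows one distribution of each kind.

**Table 1.** Leading terms of the smallest mean variance for $r=4$. The last row is computed from Virta et al. (2015), with third cumulants for exponential and fourth cumulants for uniform components.

| Matrices | Preliminary estimate | Exponential | Uniform |
|---|---|---|---|
| $1$ | yes | $p^2/20$ | $5p^2/36$ |
| $2$ | yes | $2p\log p/45$ | $10p\log p/81$ |
| $3$ | yes | $4p/45$ | $20p/81$ |
| $1$ or $2$ | no | $\infty$ | $\infty$ |
| $3$ | no | $p/8$ | $25p^2/72$ |
| all of one order | no | $3/4$ | $13/28$ |

## 6. Discussion

The loss from compounding has a simple source. A matrix that helps to separate many pairs must involve many components, and each of those components adds noise to all its off-diagonal entries. This limits the spread of the eigenvalue vectors $\boldsymbol\lambda_k$ relative to the noise, while accuracy requires them to be far apart. Theorems 2 and 3 give the exact asymptotic balance.

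Three cases remain open. When the $\rho_k$ differ, we have the rate but locate the constant only between $\rho_{\min}$ and $\bar\rho$. When $m$ is proportional to $p$, we have only the order. The bound for arbitrary rules is proved only for $2\le m=o(\sqrt p)$. Moreover, our results concern limiting variances and do not say how large $n$ must be for a given $p$.

## Appendix

### Proof of Theorem 1

Differentiating the formal series $\log Ee^{t^Tz}$ towards a point mass at $z$ gives $e^{t^Tz}/Ee^{t^Tz}-1$. By independence, the influence function of $\operatorname{cum}_\nu$ is therefore $A_\nu$. The delta method applies because $2r$ moments exist.

From $\hat V\hat S\hat V^T=I_p$ we get
$$\hat V=I_p-\tfrac12(\hat S-I_p)+R+o_P(n^{-1/2}),$$
where $R=O_P(n^{-1/2})$ is antisymmetric. The cumulant tensors of $z$ are diagonal. Hence the first order effect of $\hat V$ on $C(f;z)_{kl}$, $k\ne l$, is $\lambda_k(f)\hat v_{lk}+\lambda_l(f)\hat v_{kl}$. Collecting the $m$ matrices into vectors, we obtain
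$$\hat M_{kl}=\big(\mathbb P_nN_{kl}(f_s)\big)_{s\le m}-R_{kl}\delta_{kl}+o_P(n^{-1/2}).\tag{4}$$

The population criterion is maximal exactly when all the rotated matrices are diagonal. As the $\boldsymbol\lambda_k$ are distinct, this happens only at signed permutation matrices. Uniform convergence on the orthogonal group gives solutions $\hat U\to_PI_p$.

Put $\tilde M_s=\hat U\hat M_s\hat U^T$. Stationarity under plane rotations gives $(\tilde M_{kk}-\tilde M_{ll})^T\tilde M_{kl}=0$, that is,
$$(\delta_{kl}+o_P(1))^T\big(\hat M_{kl}-\hat u_{kl}\delta_{kl}+o_P(\|\hat U-I_p\|_F)\big)=0 .$$
It follows that $\hat U-I_p=O_P(n^{-1/2})$ and $\hat u_{kl}=\delta_{kl}^T\hat M_{kl}/|\delta_{kl}|^2+o_P(n^{-1/2})$. In $\hat w_{kl}=\hat u_{kl}+\hat v_{kl}+o_P(n^{-1/2})$ the term $R_{kl}$ cancels, which gives the expansion.

Consistently estimated coefficients change the diagonal entries by $o_P(1)$ and the other entries by $o_P(n^{-1/2})$. The same argument therefore covers them. ∎

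### Proof of Theorem 2

We need three lemmas. Let $|f|$ be the Euclidean norm of the coefficients of $f$. For a set $S$ of indices, let $f^S$ consist of those terms of $f$ that contain every $\xi_j$, $j\in S$. We write $f^k$ for $f^{\{k\}}$.

**Lemma A1.** *Under Assumption 1, the following hold for $f,g\in\mathcal F$.*

*(i) $\|A(f)\|\asymp|f|\asymp\|N_{kl}(f)\|$, and $\rho_{\min}\sum_k\lambda_k(f)^2\le\|A(f)\|^2$.*

*(ii) $|\langle N_{kl}(f),N_{kl}(g)\rangle-\langle A(f),A(g)\rangle|\lesssim(|f^k|+|f^l|)|g|+|f|(|g^k|+|g^l|)$.*

*(iii) For distinct unordered pairs $S,S'$, $|\langle N_S(f),N_{S'}(g)\rangle|\lesssim|f^{S'\setminus S}|\,|g^{S\setminus S'}|$.*

*Proof.* The variables $A_\nu$ and $A_{\nu'}$ are orthogonal when $\nu$ and $\nu'$ have different supports. For a fixed support, the Gram matrix of the relevant $A_\nu$ is a principal submatrix of a Kronecker product of at most $r$ covariance matrices of vectors $(A_1(z_j),\dots,A_{r-1}(z_j))$. Each such vector is a unit triangular transformation, with bounded coefficients, of the centred powers of $z_j$. All eigenvalues are therefore $\asymp1$. Together with $|\lambda_k(f)|\lesssim|f^k|$, this proves the norm equivalences. Keeping only the supports of size one and using (1) gives the rest of (i).

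For (ii), let $f'$ consist of the terms of $f$ that contain neither $\xi_k$ nor $\xi_l$. Then $N_{kl}(f')=z_kz_lA(f')$, so the two inner products agree for $f'$ and $g'$. The remainders are bounded by (i).

For (iii), only terms whose support contains $S\cup S'$ contribute. Hence $f$ and $g$ may be replaced by $f^{S'\setminus S}$ and $g^{S\setminus S'}$, and (i) applies. ∎

Let $X,X'$ be independent with law $\mu_m$, so that $EXX^T=I_m/d$.

**Lemma A2.** *Let $m\ge3$ and $P(x)=E|x-X|^{-2}$. There are $a,b>0$ such that $P(x)\ge a-b|x|^2$, with equality on the support of $\mu_m$. Moreover,*
$$\mathcal I_m:=E|X-X'|^{-2}=\frac{(d-2)^2}{2(d-3)(m-2)},\qquad\text{so that}\qquad e(m,p)=\frac{p\,\mathcal I_m}d .$$

*Proof.* The variable $|X-X'|^2/4$ is a product of independent $\mathrm{Beta}(\frac{d-1}2,\frac{d-1}2)$ and $\mathrm{Beta}(\frac m2,\frac{d-m}2)$ variables, where the second is $1$ if $d=m$. Their inverse moments give $\mathcal I_m$.

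Let $m\ge4$, and let $\Pi$ consist of four rows of a uniform orthogonal $m\times m$ matrix. Then $|v|^{-2}$ is a constant multiple of $E|\Pi v|^{-2}$. Given $\Pi$, the vector $Y=\Pi X$ has density proportional to $(1-|y|^2)^{(d-6)/2}$ on the unit ball of $\mathbb R^4$. By Newton's theorem, $E|y-Y|^{-2}=G(|y|^2)$, where
$$G(s)=E\frac1{\max(s,|Y|^2)},\qquad G'(s)=-\frac{\Pr(|Y|^2\le s)}{s^2}.$$
The last ratio is proportional to the mean density on the ball of radius $\sqrt s$. It is therefore nonincreasing, and it is constant on $(0,1]$ when $d=6$. Now $P(x)$ is proportional to $EG(|x|^2|\Pi e_1|^2)$. Thus $P$ is a decreasing convex function of $|x|^2$, and it is affine on $[0,1]$ if $m\le6$. Its tangent at $|x|^2=1$ gives $a$ and $b$.

For $m=3$, the density of $|X|$ is $(16/\pi)t^2\sqrt{1-t^2}$. Averaging over spheres gives, with $s=|x|$,
$$sP(x)=-\frac8\pi\int_{-1}^1t\sqrt{1-t^2}\,\log|s-t|\,dt .$$
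Differentiate in $s$, use the semicircle identity
$$\frac1\pi\,\mathrm{p.v.}\!\int_{-1}^1\frac{\sqrt{1-t^2}}{s-t}\,dt=s-\sqrt{(s^2-1)_+},$$
and integrate from zero. The result is $P(x)=4-\frac83s^2+\frac8{3s}(s^2-1)_+^{3/2}$. ∎

**Lemma A3.** *(i) Distinct real numbers $y_1,\dots,y_q$ satisfy*
$$\sum_jy_j^2\ \sum_{k\ne l}(y_k-y_l)^{-2}\ge\frac{q^2(q-1)^2}4,$$
*with equality at the zeros of the $q$th Hermite polynomial.*

*(ii) Let $m\ge2$ and $T\ge1$, and let $y_1,\dots,y_q\in\mathbb R^m$ satisfy $q^{-1}\sum|y_k|^2\le m/d$. Put*
$$\mathcal E_T=q^{-2}\sum_{k\ne l}\min(T,|y_k-y_l|^{-2}).$$
*Then*
$$\mathcal E_T+\frac Tq\ge\begin{cases}\frac43\log T-O(1),&m=2,\\ \mathcal I_m-\varepsilon_m(T),&m\ge3,\\ \frac12,&\text{every }m,\end{cases}$$
*where the $O(1)$ is absolute and $\varepsilon_m(T)\to0$ as $T\to\infty$.*

*Proof.* (i) Put $s_k=\sum_{l\ne k}(y_k-y_l)^{-1}$. Then $\sum y_ks_k=q(q-1)/2$. Also $\sum s_k^2=\sum_{k\ne l}(y_k-y_l)^{-2}$, because the cross terms cancel within each triple. The Cauchy–Schwarz inequality gives the bound. At the zeros of the polynomial solution of $H''-yH'+qH=0$ we have $s_k=y_k/2$, so equality holds.

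(ii) The kernel $k_T(x)=\int_0^Te^{-t|x|^2}dt$ is positive definite and at most $\min(T,|x|^{-2})$. Put $P_T(x)=Ek_T(x-X)$. Positive definiteness, applied to the difference between the empirical measure of the $y_k$ and $\mu_m$, gives
$$\mathcal E_T+\frac Tq\ge\frac2q\sum_kP_T(y_k)-EP_T(X).\tag{5}$$

Let $m\ge3$. The continuous functions $\min(P_T,a-b|x|^2)$ increase to $a-b|x|^2$. By Dini's theorem the convergence is uniform on the ball where the limit is nonnegative. Hence $P_T\ge a-b|x|^2-o(1)$ uniformly on $\mathbb R^m$. Since $EP_T(X)\le\mathcal I_m=a-bm/d$, the claim follows from (5).

For $m=2$, the density $\varphi(x)=\frac2\pi(1-|x|^2)_+$ of $\mu_2$ is Lipschitz. Thus $Ee^{-t|x-X|^2}=\pi\varphi(x)/t+O(t^{-3/2})$, and $P_T=\pi\varphi\log T+O(1)$ uniformly. Insert this in (5), and use $\pi\varphi(y)\ge2(1-|y|^2)$ and $\pi\int\varphi^2=4/3$.

The last bound follows by averaging $\min(T,1/t)\ge1-t/4$ over all $q^2$ values $t=|y_k-y_l|^2$, whose mean is at most $2$. ∎

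We turn to the theorem. By passing to subsequences, we may assume in (i) and (ii) that $m$ is constant or tends to infinity.

*Lower bounds.* Choose a basis $\phi_1,\dots,\phi_{m'}$ of the span of the design such that the $A(\phi_s)$ are orthonormal. For the lower bounds, compute $\boldsymbol\lambda_k$ and $\delta_{kl}$ from this basis, adding zero coordinates if $m'<m$. Put $h_k=\sum_s|\phi_s^k|^2$. Each monomial contains at most $r-2$ variables, so Lemma A1(i) gives
$$\sum_k|\boldsymbol\lambda_k|^2\le\frac m{\rho_{\min}},\qquad\sum_kh_k\lesssim m,\qquad\sum_{k<l}\sum_s|\phi_s^{\{k,l\}}|^2\lesssim m.\tag{6}$$

The polynomial $f_{kl}$ of the original design satisfies $\lambda_k(f_{kl})-\lambda_l(f_{kl})=1$. Writing $f_{kl}=\sum\theta_s\phi_s$, we have $\theta^T\delta_{kl}=1$, and so
$$\|A(f_{kl})\|^2=|\theta|^2\ge|\delta_{kl}|^{-2}.$$
By (6), $\operatorname{ave}|\delta_{kl}|^2\lesssim m/p$. Lemma A1(i), (3) and Jensen's inequality now prove the lower bound in (iii).

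For (i), note that $|f_{kl}^j|\le|\theta|\sqrt{h_j}$ for every $j$. Call $k$ *good* if $h_k\le\sqrt{m/p}$. By (6), the number of good indices is $q=(1-o(1))p$. Lemma A1(ii) gives, uniformly over good pairs,
$$\|N_{kl}(f_{kl})\|^2\ge(1-o(1))|\delta_{kl}|^{-2}.$$
For $m=1$, the claim follows from Lemma A3(i) and (6). For $m\ge2$, the good points $y_k=(q\rho_{\min}/d)^{1/2}\boldsymbol\lambda_k$ satisfy the hypothesis of Lemma A3(ii), and
$$\mathrm{MV}\ge(1-o(1))\frac{p\rho_{\min}}d\,\mathcal E_T .$$
Take $T=q$ if $m=2$. Take an arbitrarily large constant $T$ if $m\ge3$ is fixed. Take $T=1$ if $m\to\infty$, in which case $\mathcal I_m\to1/2$. This proves (i).

*Upper bounds.* Take distinct points $y_1,\dots,y_p$ in the closed unit ball of $\mathbb R^m$ and put $f_s=\sum_jy_{js}g_j$. Then $\boldsymbol\lambda_j=y_j$ and
$$f_{kl}=\sum_jt_jg_j,\qquad t_j=\frac{y_j^T(y_k-y_l)}{|y_k-y_l|^2}.$$
Here $|t_j|\le|y_k-y_l|^{-1}$ and $|g_j|\lesssim1$. Orthogonality of different supports gives
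$$\|N_{kl}(f_{kl})\|^2=\sum_{j\ne k,l}\rho_jt_j^2+O(|y_k-y_l|^{-2}).$$
The choice $m=p$, $y_j=e_j$ completes the proof of (iii).

For (ii), average over all assignments of the points to the components. Some assignment has
$$\mathrm{MV}\le\tfrac14+\bar\rho H_1+O(H_2),\qquad H_1=\operatorname{ave}\sum_{j\ne k,l}t_j^2,\quad H_2=\operatorname{ave}|y_k-y_l|^{-2}.\tag{7}$$
It remains to choose the points.

If $m=1$, take the Hermite zeros divided by $2\sqrt p$. They lie in $[-1,1]$, since the zeros are the eigenvalues of the tridiagonal matrix with zero diagonal and off-diagonal entries $\sqrt1,\dots,\sqrt{p-1}$. The identities in the proof of Lemma A3(i) give $H_1\le p(p-1)/4$ and $H_2=p$.

If $m\ge3$, draw the points independently from $\mu_m$. Then $EH_1=(p-2)\mathcal I_m/d\le e(m,p)$. Also $EH_2=\mathcal I_m=o(e(m,p))$, because $d=o(p)$. Some realization makes the right side of (7) at most its mean.

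If $m=2$, fix $\varepsilon>0$ and put $q=(1+\varepsilon)p$. Retain each point $x$ of the lattice $q^{-1/2}\mathbb Z^2$ independently with probability $\varphi(x)$. By Chebyshev's inequality, with probability tending to one at least $p$ points are retained and $\sum y_jy_j^T=(q/6)I_2+o(q)$. For sums over the lattice points $x'$ with $0<|x-x'|\le2$,
$$\sum|x-x'|^{-2}=\pi q\log q+O(q),\qquad\sum|x-x'|^{-1}=O(q).$$
Since $\varphi$ is Lipschitz, it follows that
$$E\sum_{k\ne l}|y_k-y_l|^{-2}\sim\pi q^2\log q\int\varphi^2=\tfrac43q^2\log q .$$
By Markov's inequality, the sum is at most $1+\varepsilon$ times its mean with probability at least $\varepsilon/(1+\varepsilon)$. Choose a realization with all these properties and delete the surplus points. Using $\sum_jt_j^2\le\|\sum y_jy_j^T\|_{\mathrm{op}}|y_k-y_l|^{-2}$, we obtain
$$H_1\le(1+\varepsilon)^4(1+o(1))\tfrac29p\log p,\qquad H_2=O(\log p).$$
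Letting $\varepsilon\to0$ finishes the proof. ∎

### Proof of Theorem 3

The matrices depend linearly on the design. We may therefore replace the design by the basis $\phi_s$ above, so that (6) holds.

*Linearization.* Let $D$ be the derivative of $\Phi$. For antisymmetric $R$, let $J(R)$ be the derivative of $(C(\phi_s;e^{tR}z))_s$ at $t=0$. Its off-diagonal entries are $-R_{kl}\delta_{kl}$, and Definition 2 gives $D(J(R))=-R$. As in (4),
$$\hat M-(C(\phi_s;z))_s=\mathbb P_nN+J(R)+o_P(n^{-1/2}),$$
where $N$ is centred and square integrable, with off-diagonal entries $N_{kl}(\phi_s)$. Hence
$$\hat W-I_p=D(\mathbb P_nN)-\tfrac12(\hat S-I_p)+o_P(n^{-1/2}).$$
Let $\Upsilon$ be the limiting covariance matrix of $\sqrt n\big((\hat w_{kl}-\hat w_{lk})/2\big)_{k<l}$. Then $\operatorname{ave}ASV(\hat w_{kl})\ge2p^{-2}\operatorname{tr}\Upsilon$.

*The covariance of the entries.* Let $\Gamma$ be the covariance matrix of all $N_{kl}(\phi_s)$ with $k<l$, divided into blocks indexed by pairs. We bound the contributions to $\|\Gamma-I\|_F^2$ by Lemma A1 and (6).

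- The diagonal blocks contribute $\lesssim\sum_{k<l}m(h_k+h_l)\lesssim pm^2$.
- Pairs with one common index contribute $\lesssim p(\sum_kh_k)^2\lesssim pm^2$.
- Disjoint pairs contribute $\lesssim m^2$.

Thus, for fixed $\varepsilon\in(0,1)$, only $O(pm^2/\varepsilon^2)$ eigenvalues of $\Gamma$ are below $1-\varepsilon$.

*Restriction to a subspace.* For $b=(b_{kl})_{k<l}$, write the linear functional $M\mapsto\frac12\sum_{k<l}b_{kl}(D(M)_{kl}-D(M)_{lk})$ as $\sum_{k\le l}\theta_{kl}^TM_{kl}$. The vectors $\theta_{kl}$ depend linearly on $b$.

Let $\mathcal B$ be the subspace of those $b$ for which all $\theta_{kk}$ vanish and $(\theta_{kl})_{k<l}$ is orthogonal to the eigenvectors of $\Gamma$ with eigenvalue below $1-\varepsilon$. Its codimension is $L\lesssim pm^2/\varepsilon^2$. For $b\in\mathcal B$, evaluating the functional at $J(R)$ for all $R$ gives $b_{kl}=\theta_{kl}^T\delta_{kl}$. With $y_k=(p\rho_{\min}/d)^{1/2}\boldsymbol\lambda_k$, it follows that
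$$b^T\Upsilon b\ge(1-\varepsilon)\sum_{k<l}|\theta_{kl}|^2\ge(1-\varepsilon)\frac{p\rho_{\min}}d\sum_{k<l}b_{kl}^2\min(T,|y_k-y_l|^{-2}).$$

Sum this inequality over an orthonormal basis of $\mathcal B$. Restricting a quadratic form with eigenvalues in $[0,T]$ to $\mathcal B$ lowers its trace by at most $LT$. Therefore
$$\operatorname{ave}ASV(\hat w_{kl})\ge(1-\varepsilon)\frac{p\rho_{\min}}d\Big(\mathcal E_T-\frac{2LT}{p^2}\Big).$$

Apply Lemma A3(ii) with $q=p$, along subsequences and with the same choices of $T$ as before. For $m=2$ we have $T=p$, so the subtracted term is bounded while $\mathcal E_T\ge\frac43\log p-O(1)$. In the other cases $T$ is constant, and the subtracted term tends to zero because $m^2=o(p)$. Finally let $\varepsilon\to0$. ∎

### Proof of Lemma 1

We omit the index $k$. By (1), $1/\rho$ is the squared norm of the functional $A_i\mapsto\kappa_{i+2}$ on the span of $A_1,\dots,A_{r-2}$. The variable $A(g)$ is proportional to the representer $v$ of this functional.

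For $r=3$ the representer is $\gamma z$. For $r=4$, solving $\langle v,z\rangle=\gamma$ and $\langle v,z^2-1\rangle=\kappa$ gives
$$v=\frac{2\gamma z+(\kappa-\gamma^2)(z^2-1)}{\kappa+2-\gamma^2}.$$
Taking squared norms proves (i) and (ii).

The norm is the same for all $r\ge4$ exactly when this $v$ satisfies $\langle v,A_i\rangle=\kappa_{i+2}$ for all $i\ge1$. With $\psi(t)=\log Ee^{tz}$, this means $E[ve^{tz-\psi(t)}]=\psi''(t)-1$, which simplifies to
$$\psi''=1+\gamma\psi'+\tfrac12(\kappa-\gamma^2)(\psi')^2 .$$
This is a quadratic variance function. Conversely, differentiating twice at zero shows that any quadratic variance function has these coefficients. ∎

### Proof of Theorem 4

By exchangeability and (3), $\overline{\mathrm{MV}}=\frac14+E\|N_{12}(f_{12})\|^2$, where $f_{12}$ is formed from the rotated design.

*Lower bounds.* Write $f=a^T\xi+\xi^TB\xi$ with $B$ symmetric, and use the rotation invariant norm $|f|_*^2=|a|^2+2\|B\|_F^2\asymp|f|^2$. Remove the trace parts from the design. Let $\phi_s=(a_s,B_s)$ be an orthonormal basis, in this norm, for the span of what remains. Multiples of $|\xi|^2$ do not affect $\lambda_1-\lambda_2$. Hence
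$$f_{12}=\sum_s\theta_s\,\phi_s\circ\Omega+\tau|\xi|^2/\sqrt p,\qquad\theta^T\delta=1,$$
where $\delta_s=\lambda_1(\phi_s\circ\Omega)-\lambda_2(\phi_s\circ\Omega)$.

Let $u_j$ be the columns of $\Omega$, and put $v=(u_1+u_2)/\sqrt2$ and $w=(u_1-u_2)/\sqrt2$. Then
$$\delta_s=c_s^Tw,\qquad c_s=\sqrt2\gamma a_s+2\kappa B_sv,$$
and
$$E|c_s|^2=2\gamma^2|a_s|^2+4\kappa^2\|B_s\|_F^2/p\le2\sigma_p .$$
Given $v$, the vector $w$ is uniform on the unit sphere of $v^\perp$. Thus $E|\delta|^2\le2m\sigma_p/(p-1)$. Lemma A1(i) gives $\|N_{12}(f_{12})\|^2\gtrsim|\theta|^2\ge|\delta|^{-2}$, and Jensen's inequality proves the first claim in (i).

Suppose that $m\le p-2$. Given $v$, we have $|\delta|^2=\sum_{i\le m}\ell_iw_i^2$ in suitable coordinates of $v^\perp$, with $\ell_i\ge0$ and $\sum\ell_i\le\sum|c_s|^2$. Let $F\ge0$ be convex and decreasing. Apply Jensen's inequality first to the average over permutations of $w_1,\dots,w_m$, and then to the average over $v$. This gives
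$$EF(|\delta|^2)\ge EF(2\sigma_p\beta),\qquad\beta\sim\mathrm{Beta}\big(\tfrac m2,\tfrac{p-1-m}2\big).\tag{8}$$
For $F(t)=1/t$ and $m\le2$ the right side is infinite, which completes (i).

For the sharp bound in (ii), put
$$\eta^2=\frac1p+\sum_s\Big(|(\phi_s\circ\Omega)^{\{1\}}|^2+|(\phi_s\circ\Omega)^{\{2\}}|^2+\sum_j(u_j^TB_su_j)^2+\frac1p\Big(\sum_ja_s^Tu_j\Big)^2\Big).$$
For a uniform unit vector $u$ and traceless $B$,
$$E(a^Tu)^2=\frac{|a|^2}p,\qquad E|Bu|^2=\frac{\|B\|_F^2}p,\qquad E(u^TBu)^2=\frac{2\|B\|_F^2}{p(p+2)}.$$
Hence $E\eta^2\lesssim m/p\to0$. For any $f=(a,B)$, direct expansion gives
$$\|A(f)\|^2=|f|_*^2+\sum_j(2\gamma a_jB_{jj}+\kappa B_{jj}^2).$$
Apply this identity and Lemma A1(ii) to $f_{12}$. On the event $\eta\le1$ we obtain
$$\|N_{12}(f_{12})\|^2=|\theta|^2+(\kappa+2)\tau^2+O\big(\eta(|\theta|^2+\tau^2)\big).$$
As $\kappa+2>0$, this is at least $(1-o(1))|\delta|^{-2}$ on an event whose probability tends to one.

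Now use (8) with the bounded function $F(t)=(\varepsilon+pt/(2m\sigma_p))^{-1}$, where $\varepsilon>0$. It yields
$$\frac{2m\sigma_p}p\,\overline{\mathrm{MV}}\ge E\frac1{\varepsilon+p\beta/m}-o(1).$$
The variable $p\beta/m$ converges in distribution to $\chi^2_m/m$ if $m$ is fixed, and to $1$ if $m\to\infty$. Letting $\varepsilon\to0$ and using $E(m/\chi_m^2)=m/(m-2)$ proves the lower bound in (ii).

*Upper bounds.* For a random design with a rotation invariant law, Fubini's theorem gives $\inf\overline{\mathrm{MV}}\le E(\mathrm{MV})$.

Let $\gamma\ne0$ and $f_s=\sum_jy_{js}\xi_j$, where the $y_j$ are independent standard normal vectors in $\mathbb R^m$. Define $t_j$ for the pair $(1,2)$ as in the proof of Theorem 2, and put $Q_j=z_j^2-1-\gamma z_j$. Then
$$N_{12}(f_{12})=\frac{t_1Q_1z_2+t_2Q_2z_1}\gamma+\frac{t_1+t_2}2z_1z_2+\sum_{j\ge3}\frac{t_j}\gamma z_1z_2z_j .$$
The terms are orthogonal, and $\|Q_j\|^2=\kappa+2-\gamma^2$. The vectors $y_1-y_2$, $y_1+y_2$, $y_3,\dots,y_p$ are independent, and $E|y_1-y_2|^{-2}=1/(2(m-2))$. Therefore
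$$Et_1^2=Et_2^2=\frac{m-1}{4(m-2)},\qquad E(t_1+t_2)^2=\frac1{m-2},\qquad Et_j^2=\frac1{2(m-2)}\quad(j\ge3).$$
Substitution in (3) proves (iii), and with it the upper bound in (ii) for $\gamma\ne0$.

Let $\gamma=0$ and $f_s=\xi^TB_s\xi$. Take the $B_s$ independent and symmetric, with independent centred normal entries of variance $1$ on the diagonal and $1/2$ above it. The vector $\theta=\delta_{12}/|\delta_{12}|^2$ depends only on the differences $(B_s)_{11}-(B_s)_{22}$, and $E|\theta|^2=1/(2(m-2)\kappa^2)$. It is independent of the sums $(B_s)_{11}+(B_s)_{22}$ and of all other entries.

Let $f'$ be the part of $f_{12}$ that contains neither $\xi_1$ nor $\xi_2$. Then
$$E\|N_{12}(f')\|^2=(p-2)(p-1+\kappa)E|\theta|^2,\qquad E|f_{12}-f'|^2\lesssim1+pE|\theta|^2 .$$
By Lemma A1(i) and the triangle inequality, $E(\mathrm{MV})\sim p^2/(2(m-2)\kappa^2)$, as required. ∎
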